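# Global Convergence of Descent Conjugate Gradient Methods with Wolfe or Armijo-Type Line Search Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many conjugate gradient formulas guarantee sufficient descent for every line search, and their global convergence is studied one formula at a time. We prove that no algorithm can decide it for all of them. The result holds in every dimension $n\ge3$, for the standard and strong Wolfe line searches with decrease constant at most $1/2$ and for Li's Armijo-type line search, all with rational parameters. It holds already for pole-free rational functions of the inner products of $g_k,g_{k-1},d_{k-1}$ that agree with the Fletcher-Reeves formula under exact searches. These formulas are not scale invariant. Undecidability persists if only strongly convex objectives are considered. For smooth objectives with a bounded level set the problem is $\Pi^0_2$-complete, provided that a tie in the Armijo-type test may be resolved either way. In that setting each convergent descent formula has a computable worst-case iteration bound, but no computable function eventually dominates all these bounds.

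**Keywords:** *unconstrained optimization, conjugate gradient method, sufficient descent, Armijo-type line search, global convergence, undecidability*

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

It has the sufficient descent property if, for some $c_*>0$,

$$g_k^Td_k\le-c_*\|g_k\|^2,\qquad\forall k\ge0.\tag{3}$$

We consider two kinds of line search, both with fixed rational parameters.

**(W)** The step satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{4}$$

where $0<\delta<\sigma<1$ and $\delta\le1/2$. Everything below also holds for the strong form $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

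**(A)** With $\delta,\rho\in(0,1)$, the step $\alpha=\alpha_k\in(0,1]$ satisfies

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^4,\tag{5}$$

and either $\alpha_k=1$ or (5) holds with $\ge$ at $\alpha=\alpha_k/\rho$. Li's rule [1], which takes the largest of $1,\rho,\rho^2,\dots$ satisfying (5), is such a choice.

A large literature designs $\beta_k$ so that (3) does not depend on the line search [2, 3]. Hager and Zhang [4] achieved this with a correction term, which Li and Feng [5] adapted to the Liu-Storey formula. Li [1] used the same device in a formula with a negative leading term.

Global convergence has to be examined separately. Gilbert and Nocedal [6] and Dai et al. [7] gave general sufficient conditions. Powell [8], Dai and Yuan [9] and Diao [10] gave counterexamples for particular methods. Das Gupta et al. [11] computed worst cases over a few iterations by performance estimation. This suggests asking for a general test that takes a formula and reports whether it is globally convergent.

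In this paper we show that there is no such test under (W) or (A) when $n\ge3$. From any program in Conway's language Fractran we construct a rational formula that satisfies (3) for all steps and reduces to the Fletcher-Reeves formula under exact searches. It has the following two properties.

- If the program halts on every input, the method converges for every smooth objective with a bounded level set.
- Otherwise, the method has a run on a smooth strongly convex function along which $\|g_k\|\to1$.

Undecidability is known for stability questions about piecewise affine maps [12] and, recently, homogeneous polynomial vector fields [13]. We know of no such result for conjugate gradient methods. Here the dynamics cannot be prescribed freely. The formula chooses only one number per iteration, it has no case distinctions and no extra memory, and the objective is arbitrary. We therefore let the objective carry the computation in its gradient norms, and the formula only checks it.

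The geometric growth of $\|d_k\|$, which is the cause of failure in [8, 9], serves as a clock. Under (A) we obtain this growth from a negative parameter, as in [1]. Prescribing the iterates first and interpolating an objective afterwards is a known technique [14, 15].

Section 2 constructs the method, and Section 3 determines when it converges. Section 4 treats the decision problem and its consequences for complexity bounds.

## 2. Algorithm

For $k\ge0$ put

$$c_k=\frac{-g_k^Td_k}{\|g_k\|^2},\quad P_k=\frac{\|g_k\|^2\|d_k\|^2}{(g_k^Td_k)^2},\quad t_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

Thus $P_k\ge1$ and $c_0=P_0=1$. We write the parameter as

$$\beta_{k+1}=B_k\,\frac{\|g_{k+1}\|^2}{-g_k^Td_k}.\tag{6}$$

The conjugate descent method has $B_k=1$, and the method of [1] has $B_k=\mu r_k-1$. Let $m_k=B_k/c_{k+1}$. Multiplying $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ by $g_{k+1}$, and also taking its squared norm, gives

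$$c_{k+1}=1+B_kr_k,\qquad m_kr_k=1-\frac1{c_{k+1}},\qquad P_{k+1}=m_k^2t_kP_k+1-m_k^2r_k^2.\tag{7}$$

### 2.1. A counter with a clock

A Fractran program [16] is a finite list of positive fractions $a_1/b_1,\dots,a_s/b_s$ in lowest terms. It replaces a positive integer $\tau$ by $\tau a_i/b_i$, where $i$ is the first index with $b_i\mid\tau$. It halts if there is no such index. We call the program *total* if it halts from every positive integer.

A set is $\Pi^0_2$ if membership can be written as "for every $M$ there is $N$ such that a decidable condition holds". It is $\Pi^0_2$-hard if every $\Pi^0_2$ set reduces to it by a computable map, and $\Pi^0_2$-complete if it has both properties. Endrullis, Grabmayer and Hendriks [17] proved that *the set of total Fractran programs is $\Pi^0_2$-complete*.

After renaming the primes, we may assume that all $a_i,b_i$ are odd. Powers of 2 then have no effect on halting. Multiplying the numerators by powers of 2, we may assume that $a_i$ is even and $a_i\ge4b_i$.

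We simulate the program on a finite directed graph with vertices numbered $1,2,\dots$. A configuration $(q,j,\tau)$ consists of a vertex $q$, an integer counter $j\ge0$ and an integer time $\tau\ge1$. A move follows an edge and increases $\tau$ by one. There are three types of edges.

- An *idle* edge leaves $j$ unchanged.
- A *decrement* edge requires $j\ge1$ and replaces $j$ by $j-1$.
- A *load* edge requires $j=0$ and replaces $j$ by $\tau-1$, where $\tau$ is the time before the move.

The graph consists of disjoint cycles $C_0,\dots,C_s$ joined by load edges. Positions on a cycle are counted from 0, modulo its length.

- The cycle $C_0$ has $b_1\cdots b_s$ edges, all of them decrements.
- For $i\ge1$, the cycle $C_i$ has $a_i/2-b_i$ edges. The first $b_i$ are decrements and the rest are idle. A load edge leads from position 0 of $C_i$ to position 1 of $C_0$.
- A load edge leads from position $p$ of $C_0$ to position 1 of $C_i$, where $i$ is the first index with $b_i\mid p$, if there is one.

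**Lemma 1.** An infinite sequence of moves exists if and only if the program is not total. In that case one exists with $j<\tau$ throughout.

**Proof.** A load at time $\tau$ acts as if we stood at position 0 of the new cycle with counter $\tau$ and took its first decrement edge.

Hence a load into $C_0$ at time $\tau$ leads to counter 0 at time $2\tau$, at position $\tau$ modulo $b_1\cdots b_s$. If the program halts at $\tau$, no further move is possible. Otherwise we must load into the cycle $C_i$ of the applicable fraction. We can leave $C_i$ only after $2\tau/b_i$ laps, and must then load into $C_0$ at time

$$2\tau+\frac{2\tau}{b_i}\Big(\frac{a_i}2-b_i\Big)=\frac{\tau a_i}{b_i}.$$

So the times of successive loads into $C_0$ form a computation of the program.

Every cycle contains a decrement, so an infinite sequence of moves contains infinitely many loads into $C_0$. Conversely, a nonhalting input $\tau$ gives an infinite sequence starting from position 0 of $C_1$ with counter 0 at time $\tau$. This sequence has $j<\tau$ throughout. ∎

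### 2.2. The formula

The constants depend only on the line search.

- Under (W), let $\lambda=16$ and $\bar r=\min\{\sigma,1/16\}$.
- Under (A), let $\lambda\ge16$ be an integer power of $1/\rho$, and let $\bar r=1$.

Put $\Lambda=\lambda^2$ and $\bar c=1/(1+\lambda\bar r)$. Choose a rational $H\ge4$. Under (A), choose it so that $\delta\bar c^3H^2$ is not an integer power of $\rho$.

The intended representation of a configuration $(q,j,\tau)$ is

$$P_k\approx H\Lambda^{\tau-1},\qquad\|g_k\|^2-1\approx\Lambda^{-j}P_k^{-2q},\qquad c_k\approx\bar c.$$

For an edge $e$ from $q$ to $q'$, define

$$U=(\|g_k\|^2-1)P_k^{2q},\qquad V=(\|g_{k+1}\|^2-1)(\Lambda P_k)^{2q'},$$

$$T=\begin{cases}U&\text{if } e\text{ is idle},\\ \Lambda U&\text{if } e\text{ is a decrement},\\ H/P_k&\text{if } e\text{ is a load}.\end{cases}$$

Let $\chi=1$ for a load edge and $\chi=0$ otherwise. Let $G_k\ge0$ be the Gram determinant of $g_{k+1},g_k,d_k$. Set

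$$E_{e,k}=P_k(r_k-\bar r)^2+P_k(c_k-\bar c)^2+P_k^4(V-T)^2+\tfrac14U^2+4\chi(U-1)^2,$$

$$F_{e,k}=(UP_k)^2\big(1-E_{e,k}-P_k^3G_k\big)-2,\qquad R_k=(P_k-1)\prod_eF_{e,k}.\tag{8}$$

Our formula is

$$B_k=\kappa_k-\frac{1-\kappa_k}{1+R_k^2}\cdot\frac{2(1-\bar c)\bar r}{\bar r^2+r_k^2},\qquad\kappa_k=\frac1{1+(P_k+t_k)^2r_k^2}.\tag{9}$$

**Algorithm 1:**

Step 1. Given a program, a line search and $x_0\in R^n$, set $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

Step 2. Find $\alpha_k$ by the line search and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 3. Compute $d_{k+1}$ from (2), (6) and (9).

Step 4. Increase $k$ by one and return to Step 2.

**Theorem 1.** The parameter of Algorithm 1 is a rational function, with rational coefficients, of the inner products of $g_{k+1},g_k,d_k$. It has no pole where $g_k^Td_k<0$. For arbitrary step sizes,

$$c_*:=\min\{\tfrac12,\bar c\}\le c_k\le2,\qquad\forall k\ge0.\tag{10}$$

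With exact line searches, Algorithm 1 is the Fletcher-Reeves method.

**Proof.** The first claim is clear from (6), (8) and (9). We have

$$|\kappa_kr_k|\le\frac1{2P_k},\qquad\left|\frac{2(1-\bar c)\bar r\,r_k}{\bar r^2+r_k^2}\right|\le1-\bar c.\tag{11}$$

The two terms of (9) have opposite signs, so $|B_kr_k|\le1-c_*$. Now (7) gives (10).

If every $r_k=0$, then $B_k=c_k=1$ and $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. ∎

In particular, with exact searches the method retains conjugacy and finite termination on strictly convex quadratics.

## 3. The Properties and the Global Convergence

**Assumption A:**

(1) The level set $\{x:f(x)\le f(x_0)\}$ is bounded.

(2) The gradient $g$ is Lipschitz continuous on bounded sets.

A method is *globally convergent* if $\liminf\|g_k\|=0$ on every infinite run permitted by the line search, for all $f$ and $x_0$ satisfying Assumption A.

**Lemma 2.** Suppose that Assumption A holds and that an infinite run of Algorithm 1 has $\|g_k\|\ge\gamma>0$ for all $k$. Then $P_k\to\infty$. Moreover, $\sum1/P_k<\infty$ under (W), and $r_k\to1$ under (A).

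**Proof.** The values $f(x_k)$ are bounded below. Let $L$ be a Lipschitz constant of $g$ on a ball containing the iterates and, under (A), the points $x_k+\alpha_kd_k/\rho$.

Under (W), we have $(1-\sigma)|g_k^Td_k|\le L\alpha_k\|d_k\|^2$. Each step therefore decreases $f$ by at least $\delta(1-\sigma)\gamma^2/(LP_k)$, and both claims follow.

Under (A), summing (5) gives $\alpha_k\|d_k\|^2\to0$. The condition at $\alpha_k/\rho$ gives

$$\alpha_k\|d_k\|^2\ge\min\left\{\|d_k\|^2,\ \frac{\rho c_*\gamma^2}{L/2+\delta\|d_k\|^2}\right\}.$$

Since $\|d_k\|\ge c_*\gamma$, it follows that $\|d_k\|\to\infty$. Hence $P_k=\|d_k\|^2/(c_k^2\|g_k\|^2)\to\infty$. Finally, $|1-r_k|\le L\alpha_k\|d_k\|^2/(c_*\gamma^2)\to0$. ∎

**Theorem 2.** If the program is total, then Algorithm 1 with the line search (W) or (A) is globally convergent.

**Proof.** Suppose that a run has $\inf\|g_k\|>0$. By Lemma 2, $P_k\to\infty$.

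Say that the index $k$ *passes* if $|F_{e,k}|<1$ for some edge $e$, and that it *fails* otherwise. If it passes, (8) shows that $E_{e,k}<1$ and $|U|P_k>1$. For that edge,

$$|r_k-\bar r|,\ |c_k-\bar c|<P_k^{-1/2},\qquad P_k^{-1}<|U|<2,\qquad|V-T|<P_k^{-2}.\tag{12}$$

For a load edge we also have $|U-1|<1/2$.

*(i) Every large index passes.* If a large index $k$ fails, then $|R_k|\ge P_k-1$. By (7), (9) and (11),

$$c_{k+1}=1+O(1/P_k),\qquad|m_k|\le\kappa_k+O(1/P_k).\tag{13}$$

Since $\bar c<1$ and $P_{k+1}$ is large, (12) is impossible at $k+1$. So all later indices fail as well.

Put $Q_k=P_k/\|g_k\|^2$, which is comparable to $P_k$. By (7),

$$Q_{k+1}\le m_k^2Q_k+O(1).$$

Under (W), (13) gives $Q_{k+1}\le Q_k+O(1)$, contradicting $\sum1/P_k<\infty$. Under (A), $r_k\to1$ gives $\kappa_k\to0$ and $m_k\to0$. Then $Q_k$ is bounded, again a contradiction.

For each large $k$, choose an edge $e_k$, from $q_k$ to $q_k'$, with $|F_{e_k,k}|<1$. Denote its quantities by $U_k,V_k,T_k$.

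*(ii) The sequence $P_k$ acts as a clock.* Since $q_k,q_k'\ge1$, (12) gives $t_k=1+O(P_k^{-2})$. Using (12) at $k$ and at $k+1$,

$$m_k=\frac{1-1/c_{k+1}}{r_k}=-\lambda+O(P_k^{-1/2}+P_{k+1}^{-1/2}).$$

By (7), we first get $P_{k+1}/P_k\to\Lambda$, and then

$$P_{k+1}=\Lambda P_k\big(1+O(P_k^{-1/2})\big).\tag{14}$$

These errors are summable, so $\log_\Lambda P_k-k$ converges. Hence there are integers $\tau_k$ with $\tau_{k+1}=\tau_k+1$ and

$$\lim_{k\to\infty}\big|\log_\Lambda(P_k/H)-(\tau_k-1)\big|\le\tfrac12.\tag{15}$$

*(iii) The edges form a path.* For large $k$ we have $1/P_k<|T_k|\le2\Lambda$. Thus (12) and (14) give

$$U_{k+1}=P_{k+1}^{2(q_{k+1}-q_k')}\,T_k\big(1+O(P_k^{-1/2})\big).$$

The bounds $1/P_{k+1}<|U_{k+1}|<2$ force $q_{k+1}=q_k'$. Therefore

$$U_{k+1}=T_k\big(1+O(P_k^{-1/2})\big).\tag{16}$$

The path contains infinitely many loads. Otherwise it would eventually remain on one cycle, and (16) would give $|U_k|\to\infty$.

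*(iv) The moves are legal.* Take a load at a very large index $k_0$. For $k\ge k_0$, define $j_{k+1}$ to be $j_k$, $j_k-1$ or $\tau_k-1$ according as $e_k$ is idle, a decrement or a load. By (15), (16) and the summability of the errors,

$$U_k>0,\qquad|j_k+\log_\Lambda U_k|<0.6,\qquad\forall k>k_0.$$

Since $\Lambda\ge256$, the bound $U_k<2$ gives $j_k>-1$, so $j_k\ge0$. At a load, $1/2<U_k<3/2$ gives $|j_k|<1$, so $j_k=0$.

Thus the configurations $(q_k,j_k,\tau_k)$ form an infinite sequence of legal moves. By Lemma 1 the program is not total, which is a contradiction. ∎

For the converse we use two known extension theorems. Proofs of both are in [18].

**Lemma 3.** Let $(x_i,f_i,g_i)\in R^n\times R\times R^n$ be any family of triples, and put $D(i,j)=f_i-f_j-g_j^T(x_i-x_j)$.

(a) If $D(i,j)\ge\|g_i-g_j\|^2/(2M)$ for all $i,j$, then some convex function on $R^n$ with Lipschitz gradient has these values and gradients.

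(b) If, for all $i,j$,

$$|D(i,j)|\le M\|x_i-x_j\|^2,\qquad\|g_i-g_j\|\le M\|x_i-x_j\|,\tag{17}$$

then some function on $R^n$ with $O(M)$-Lipschitz gradient has these values and gradients.

**Theorem 3.** Let $n\ge3$, and suppose that the program is not total. Then Algorithm 1 has an infinite run with $\|g_k\|\to1$ on a strongly convex function with Lipschitz gradient. Under (W), its steps satisfy the strong Wolfe conditions. Under (A), they are those of Li's rule.

**Proof.** By Lemma 1 there is an infinite sequence of configurations $(q_k,j_k,\tau_k)$, $k\ge1$, joined by edges $e_k$, with $j_k<\tau_k$. After discarding an initial part, the number

$$\eta=(H\Lambda^{\tau_1-2})^{-1/2}$$

is as small as we wish. Constants in $O(\cdot)$ depend only on the program and the line search. The symbol $o(1)$ refers to $\eta\to0$, uniformly in $k$.

We construct triples $(x_k,f_k,g_k)$ in a three-dimensional subspace, with $d_k$ given by the algorithm. Write

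$$u_k=d_k/\|d_k\|,\qquad\varepsilon_k=-g_k^Tu_k=\|g_k\|P_k^{-1/2},\qquad\ell_k=\alpha_k\|d_k\|.$$

Starting from $x_0=0$ and $f_0=0$, we always set

$$x_{k+1}=x_k+\ell_ku_k,\qquad f_{k+1}=f_k-\tfrac12(1+r_k)\varepsilon_k\ell_k.\tag{18}$$

With $U_k=(\|g_k\|^2-1)P_k^{2q_k}$, we shall maintain for $k\ge1$

$$P_k=H\Lambda^{\tau_k-1}(1+o(1)),\qquad U_k=\Lambda^{-j_k}(1+o(1)),\qquad P_k(c_k-\bar c)^2=o(1).\tag{19}$$

*(i) The first step.* Take $\|g_0\|=\eta$ and $\alpha_0=1$. Choose $g_1$ with

$$\|g_1\|^2=1+\Lambda^{-j_1}(\Lambda\eta^{-2})^{-2q_1},\qquad r_0=\begin{cases}\bar r&\text{under (W)},\\1-\eta^{3/2}&\text{under (A)}.\end{cases}$$

By (18), this step is acceptable for small $\eta$. Since $P_0=1$, we have $R_0=0$. Also $\kappa_0=O(\eta^4)$. Hence (7) and (9) give

$$c_1=\bar c+O(\eta^{3/2}),\qquad P_1=\Lambda\eta^{-2}\big(1+O(\eta^{3/2})\big).$$

This proves (19) for $k=1$.

*(ii) The later step sizes.* Assume (19) at $k$. Under (W), take $\ell_k=(1-\bar r)\varepsilon_k$. Under (A), let $\alpha_k$ be the largest power of $\rho$ not exceeding

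$$\alpha_k^*=\frac{-g_k^Td_k}{\delta\|d_k\|^4}=\frac1{\delta c_k^3\|g_k\|^2P_k^2}.$$

By (19) and the choice of $\Lambda$ and $H$, we have $\alpha_k/\alpha_k^*=\theta+o(1)$ for a constant $\theta\in(\rho,1)$. Therefore

$$\ell_k=\begin{cases}(1-\bar r+o(1))\,P_k^{-1/2}&\text{under (W)},\\ \big(\theta/(\delta\bar c^2)+o(1)\big)\,P_k^{-3/2}&\text{under (A)}.\end{cases}\tag{20}$$

In both cases $P_k^{-2}=O(\varepsilon_k\ell_k)$.

*(iii) The next gradient.* Write $g_k=-\varepsilon_ku_k+hv$, where $v\perp u_k$ is a unit vector and $h=1+o(1)$. Let $w$ be a unit vector orthogonal to $u_k$ and $v$. We take

$$g_{k+1}=(-\varepsilon_k+\ell_k)u_k+h'v+\zeta w,$$

with $h'$ and $\zeta$ chosen below. Then $r_k=1-\ell_k/\varepsilon_k$.

Under (W), $r_k=\bar r$, and (18) gives the strong Wolfe conditions because $\delta\le1/2$. Under (A), $r_k=1+O(1/P_k)$. The decrease in (18) is then $(1+o(1))\varepsilon_k\ell_k$, whereas (5) requires only $(\theta+o(1))\varepsilon_k\ell_k$.

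Prescribe $\|g_{k+1}\|$ by the equation $V=T$ for the edge $e_k$. Together with $r_k$, this determines $E_{e_k,k}$. By (19), and since $0\le j_k<\tau_k$ with $j_k=0$ at a load,

$$E_{e_k,k}\le\tfrac14+o(1),\qquad U_kP_k\ge3.$$

The Gram determinant is $G_k=\zeta^2h^2\|d_k\|^2$. We can therefore choose $\zeta=O(P_k^{-2})$ so that

$$P_k^3G_k=1-E_{e_k,k}-\frac2{(U_kP_k)^2}\in[0,1].$$

Then $F_{e_k,k}=0$, and so $R_k=0$.

Finally, choose $h'>0$ to give the prescribed norm. Both squared gradient norms are $1+O(P_k^{-2})$, so this is possible with $h'-h=O(\varepsilon_k\ell_k)$. Hence

$$g_{k+1}-g_k=x_{k+1}-x_k+O(\varepsilon_k\ell_k).\tag{21}$$

Since $R_k=0$ and $\kappa_k=O(P_k^{-2})$, formulas (7) and (9) give

$$c_{k+1}=\bar c+O(1/P_k),\quad P_{k+1}=\Lambda P_k(1+O(1/P_k)),\quad U_{k+1}=T(1+O(1/P_k)).$$

Parts (ii) and (iii) require only that the errors in (19) stay below a fixed small constant. While they do, $P_k$ grows geometrically, and the new errors add up to $O(\sum1/P_k)=O(\eta^2)$. For small $\eta$ the construction therefore continues forever and (19) holds. In particular $\|g_k\|\to1$.

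*(iv) Interpolation.* By (20), $\ell_{k+1}\le\ell_k/15$ for $k\ge1$. Thus, for $1\le i<j$,

$$\tfrac{13}{14}\ell_i\le\|x_j-x_i\|\le\tfrac{15}{14}\ell_i.$$

For $k\ge1$, (18) reads $f_{k+1}-f_k=g_k^Ts_k+\frac12\|s_k\|^2$, where $s_k=x_{k+1}-x_k$. Summing this identity and (21), we find

$$g_j-g_i=x_j-x_i+O(\varepsilon_i\ell_i),\qquad D(j,i)=\tfrac12\|x_j-x_i\|^2+O(\varepsilon_i\ell_i^2).$$

The second estimate also holds for $D(i,j)=(g_j-g_i)^T(x_j-x_i)-D(j,i)$.

It remains to treat the pairs containing $x_0$. Put $S=\sum_{k\ge1}\ell_k$. By (20) and $\lambda\ge16$, we have $S\le(1-r_0)\eta/10$ under either line search. By (18),

$$D(0,1)=D(1,0)=\tfrac12(1-r_0)\eta^2.$$

For $k\ge1$ we have $\|g_k-g_1\|\le2S$ and $f_1-f_k\le\eta S$. Therefore

$$D(0,k)=D(0,1)+D(1,k)+(g_1-g_k)^T(x_0-x_1)\ge0.3(1-r_0)\eta^2,$$

$$D(k,0)=D(1,0)+f_k-f_1-g_0^T(x_k-x_1)\ge0.3(1-r_0)\eta^2.$$

Also $0.9\eta\le\|x_k-x_0\|\le1.1\eta$. With $a=(1-r_0)/5>0$ and some finite $C$, all pairs thus satisfy

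$$D(i,j)\ge a\|x_i-x_j\|^2,\qquad\|g_i-g_j\|\le C\|x_i-x_j\|.$$

The triples $(x_i,\ f_i-\frac a2\|x_i\|^2,\ g_i-ax_i)$ satisfy Lemma 3(a) with $M=(C+a)^2/a$. Adding $\frac a2\|x\|^2$ to their convex extension gives the required function $f$.

Under (A), convexity gives, for every $\alpha>\alpha_k^*$,

$$f(x_k+\alpha d_k)\ge f(x_k)+\alpha g_k^Td_k>f(x_k)-\delta\alpha^2\|d_k\|^4.$$

So all larger trial steps are rejected, and $\alpha_k$ is the step of Li's rule. ∎

## 4. The Decision Problem

Fix $n\ge3$ and a line search (W) or (A).

**Theorem 4.** Consider the rational formulas in the inner products of $g_k,g_{k-1},d_{k-1}$ that have all the properties listed in Theorem 1. Deciding their global convergence is $\Pi^0_2$-hard, and so no algorithm decides it. The same holds if convergence is required only for strongly convex functions with Lipschitz gradient. It also holds if (A) is replaced by Li's rule.

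**Proof.** Formula (9) is computable from the program. By Theorems 2 and 3, it converges in each of the stated senses exactly when the program is total. Now apply [17]. ∎

We next prove a matching upper bound for a wider class. A formula is *admissible* if the following hold.

- It is built from the inner products of $g_{k+1},g_k,d_k$ and rational constants by arithmetic operations, $\max$ and $\min$.
- Whenever $g_{k+1}\ne0$, $g_k^Td_k<0$ and, under (W), the curvature condition holds, it involves no division by zero and gives $g_{k+1}^Td_{k+1}<0$.

Formula (9) and the formula of [1] are admissible. Tarski's theorem [19] states that first-order sentences about the ordered field of real numbers are decidable. Hence admissibility is decidable.

For a positive integer $M$, an *$M$-trace of length $N$* consists of positive steps $\alpha_0,\dots,\alpha_{N-1}$ and triples $(x_k,f_k,g_k)$, $0\le k\le N$. Under (A) it also contains triples at the points $x_k+\alpha_kd_k/\rho$, $k<N$. We require the following.

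- The recurrence (2) and the line search conditions hold for these data.
- All points, values and gradients have norm at most $M$.
- Every pair of triples satisfies (17).
- $\|g_k\|\ge1/M$ at every iterate.

By Tarski's theorem, the existence of an $M$-trace of length $N$ is decidable.

Every trace, finite or infinite, is a run on an actual objective. Indeed, take the extension in Lemma 3(b) and add $C\max\{\|x\|-M,0\}^2$, where $C$ is a sufficiently large multiple of $M$. The result satisfies Assumption A and has an $O(M)$-Lipschitz gradient.

**Lemma 4.** An admissible formula is globally convergent if and only if for every $M$ there is an $N$ for which no $M$-trace of length $N$ exists.

**Proof.** A run with $\inf\|g_k\|>0$ gives $M$-traces of all lengths for one $M$.

For the converse, we show by induction that the $M$-traces of length $N$ form a compact set. This is clear for $N=0$. If it holds for $N$, then $d_N$ is continuous on that set and $g_N^Td_N<0$. So $\|d_N\|$ and $|g_N^Td_N|$ are bounded above and away from zero.

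In any continuation, $\alpha_N\le2M/\|d_N\|$. By (17) and the line search,

$$\alpha_N\ge\frac{(1-\sigma)|g_N^Td_N|}{M\|d_N\|^2}\ \text{ under (W)},\qquad\alpha_N\ge\min\left\{1,\frac{\rho|g_N^Td_N|}{M\|d_N\|^2+\delta\|d_N\|^4}\right\}\ \text{ under (A)}.$$

All other conditions are closed, which completes the induction.

If $M$-traces of all lengths exist, a diagonal argument now gives an infinite one. It is a run on an objective satisfying Assumption A, with $\|g_k\|\ge1/M$ for all $k$. ∎

For a convergent admissible formula, let $N(M)$ be the least $N$ in Lemma 4. It bounds the number of iterations needed to reach $\|g_k\|<1/M$ on problems whose data are bounded by $M$ in the above sense.

**Theorem 5.** Let $n\ge3$ and let the line search be (W) or (A).

(a) The set of globally convergent admissible formulas is $\Pi^0_2$-complete.

(b) For each such formula, the function $N(M)$ is computable.

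(c) For every computable function $\varphi$ from the positive integers to themselves, some globally convergent formula of the form (9) has $N(M)>\varphi(M)$ for infinitely many $M$.

(d) Suppose that a recursively axiomatized theory expresses the global convergence of these formulas and proves no false assertion of convergence or nonconvergence. Then it fails to prove convergence for some convergent formula (9). It also fails to prove nonconvergence for some nonconvergent one.

**Proof.** Part (a) follows from Lemma 4 and Theorem 4. For (b), test $N=1,2,\dots$ until no trace exists.

For (c) and (d) we use the fact that a $\Pi^0_2$-complete set is not $\Sigma^0_2$ [20]. That is, it has no definition of the form $\exists\forall$ followed by a decidable condition.

An $M$-trace is also an $M'$-trace for $M'>M$. If (c) were false, a program would therefore be total exactly when its formula satisfies

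$$\exists M_0\ \ \forall M\ge M_0:\ \text{ there is no } M\text{-trace of length }\varphi(M).$$

This is a $\Sigma^0_2$ definition, which is impossible.

If either assertion of (d) were false, a search through proofs would enumerate the total programs or their complement. In both cases the set of total programs would again be $\Sigma^0_2$. ∎

## 5. Conclusion

For a formula built from the usual inner products, descent can be checked by an algorithm. Global convergence under (W) or (A) cannot, even on strongly convex functions of three variables and even when conjugacy under exact searches is retained. Thus no decidable list of conditions characterizes all convergent descent formulas. A convergence theorem also says nothing about speed by itself, since the worst-case iteration bound of a convergent formula can exceed any prescribed computable function infinitely often.

The formulas constructed here have high degree and are not meant for computation. The results leave room for complete criteria in narrower families. Our construction compares $\|g_k\|$ with a fixed level, so it is not scale invariant, and it uses inexact steps. We do not determine whether convergence is decidable for all scale-invariant rational formulas, or under exact line searches.
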